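# Rounding Positive Semidefinite Matrices to Overlapping Temporal Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kawadia and Urgaonkar detect overlapping temporal communities by relaxing the set of cover matrices to a convex set and then rounding heuristically. We determine how much a relaxation of this kind loses on arbitrary networks. Our main result is that every positive semidefinite matrix $Y$ lies within Frobenius distance $C_\eta\|Y\circ Y-Y\|_F$ of a cover matrix that places each node $i$ in at most $(1+\eta)Y_{ii}$ communities. The constant depends only on $\eta$. The cover is found with polynomially many arithmetic operations and spectral decompositions. We apply this to the semidefinite relaxation with unweighted $\ell_1$ snapshot and temporal costs and diagonal entries at most $d$. Rounding loses a factor $O_\eta(d^3)$ in each snapshot and exceeds the overlap and smoothness budgets by a factor of at most $1+\eta$. The order $d^3$ is optimal. If only the total trace is bounded, the loss can be $\Omega(n^{3/5})$ on $n$ nodes.

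## I. Introduction

In an evolving network, a node may belong to several communities, and these communities tend to change slowly. Chen, Kawadia and Urgaonkar [1] express both features in one optimization problem. Each snapshot is fitted by a *cover matrix*, whose $(i,j)$ entry counts the communities shared by $i$ and $j$. Consecutive cover matrices are required to be close. The set of cover matrices is then replaced by a trace norm ball, which makes the problem convex.

The method rests on the expectation that this relaxation is tight, so that a good fractional solution is close to a true cover. The theorem in [1] supports this for disjoint, unchanging clusters in a random model. For overlapping clusters the evidence there is empirical, and a cover is extracted by non-negative matrix factorization without a guarantee.

We study this question with no generative model. We prove that every positive semidefinite matrix $Y$ has a cover matrix $Z$ with

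$$\sum_{i,j}(Y_{ij}-Z_{ij})^2\le C_\eta^2\sum_{i,j}Y_{ij}^2(Y_{ij}-1)^2,\qquad Z_{ii}\le(1+\eta)Y_{ii}. \tag{1}$$

Nothing is assumed about the size, rank, sparsity or diagonal of $Y$. Communities of very different sizes may coexist, and the errors may be concentrated on any set of nodes.

**Our approach:** Write $Y_{ij}=\langle u_i,u_j\rangle$. If the entries of $Y$ are nearly zero or one, the vectors $u_i$ and $u_i\otimes u_i$ have nearly the same Gram matrix. Hence a linear isometry $\Delta$ nearly maps the first family to the second. Communities correspond to unit vectors $c$ with $\Delta c\approx c\otimes c$, which we call *atoms*. We first show that one atom exists under a hypothesis that does not involve the dimension. We then refine the atoms by a contracting iteration. The squared errors of the refined atoms add up to at most a constant times the right side of (1). If much of $Y$ remained after their removal, the remainder would contain another atom.

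To summarize, (1) supplies a post-processing step with a worst-case guarantee. For unweighted $\ell_1$ costs and a per-node overlap budget $d$, it determines the loss of the semidefinite relaxation as $\Theta(d^3)$, when the budgets may be exceeded by a fixed factor $1+\eta$. The loss does not depend on the numbers of nodes, communities or snapshots.

**Remark on notation:** We write $\|X\|_1$, $\|X\|_F$, $\|X\|_*$ and $\|X\|$ for the entrywise $\ell_1$, Frobenius, trace and operator norms. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\circ$ is the entrywise product. Expressions such as $\mathbf 1[X\ge t]$ denote spectral projections.

## II. Related Work

Without overlaps, fitting a graph in $\ell_1$ is correlation clustering [2]. It has constant-factor rounding algorithms [3], [4]. Overlapping versions were introduced in [5] and treated by local search. We know of no earlier rounding guarantee for the cover relaxation of [1] on arbitrary graphs.

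The closest mathematical results concern graphs with least eigenvalue at least $-\lambda$. They correspond to the special case of (1) in which every off-diagonal entry is exactly zero or one and every diagonal entry is $\lambda$. Hoffman [6] and Kim, Koolen and Yang [7] cover such graphs by dense subgraphs, with Ramsey-type dependence on $\lambda$.

Jin, Milojević, Tomon and Zhang [8] obtain polynomial bounds. They show that $\lambda\le n^{1/4-\varepsilon}$ forces the graph to be within $o(n^2)$ edits of a disjoint union of cliques. They also find a large clique when the average degree is large and exceeds $\lambda^{10+\varepsilon}$. Yip [9] sharpens the dense threshold to order $n^{1/4}$. The idea of combining positivity with the identity $A\circ A=A$ is taken from [8]. Inequality (1) gives a full overlapping decomposition at every density, allows arbitrary errors in all entries, and is linear in the total defect.

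A symmetric 3-tensor is orthogonally decomposable exactly when its algebra is associative [10]. Kitaev [11] proves dimension-free stability of approximate $C^*$-algebras under operator norm errors, whereas our errors are small only on average. Tensor power iteration was applied to random overlapping communities in [12].

Our proofs borrow three further ideas: alternating refinement with error reduction, as in [13]; the level-set argument of Connes [14]; and an operator inequality of Lin, Kim and Hsieh [15]. The lower bound adapts de Caen's construction [16], which is also the extremal example in [8].

## III. Formulation and Algorithm

### A. Cover Matrix

A *cover* is a finite list of subsets $C\subseteq\{1,\dots,n\}$, called communities. A node may lie in none of them. The *cover matrix* is

$$Z=\sum_C\mathbf 1_C\mathbf 1_C^\top .$$

It is positive semidefinite, and $Z_{ii}$ is the number of communities containing $i$.

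### B. Overlapping Temporal Community Detection

The input consists of symmetric zero-one matrices $A^1,\dots,A^m$ with unit diagonals, an overlap budget $d\ge1$, and a smoothness budget $D$. We consider

$$\min\sum_{t=1}^m\|A^t-Z^t\|_1\quad\text{s.t.}\quad\sum_{t=1}^{m-1}\|Z^{t+1}-Z^t\|_1\le D,\quad Z^t\text{ a cover matrix},\quad Z^t_{ii}\le d. \tag{2}$$

This follows the framework of [1], with simpler costs. The particular costs proposed there use degree-dependent weights and count temporal changes only on persistent edges. We use unit weights and count changes on all pairs.

### C. Convex Relaxation

Replacing the cover constraint by positive semidefiniteness gives

$$\min\sum_{t=1}^m\|A^t-Y^t\|_1\quad\text{s.t.}\quad\sum_{t=1}^{m-1}\|Y^{t+1}-Y^t\|_1\le D,\quad Y^t\succeq0,\quad Y^t_{ii}\le d. \tag{3}$$

The trace norm of a positive semidefinite matrix is its trace. Thus (3) imposes the trace budget of [1] node by node.

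### D. Post-processing

Fix $Y\succeq0$ and $\eta\in(0,1]$. Let $u_1,\dots,u_n$ be the columns of $Y^{1/2}$, and let $U_2$ have columns $u_i\otimes u_i$. Since $U_2^\top U_2=Y\circ Y$, polar decomposition gives

$$U_2=\Delta\,(Y\circ Y)^{1/2}.$$

Here $\Delta$ is an isometry from $\mathbb R^n$ into the symmetric tensors in $\mathbb R^n\otimes\mathbb R^n$, extended arbitrarily if $Y\circ Y$ is singular.

**Definition 1 (Atom).** A unit vector $c$ is an *$s$-atom* if $|\Delta c-c\otimes c|\le s$.

Define

$$\Gamma=(\Delta\otimes I)\Delta-(I\otimes\Delta)\Delta,\qquad G=\mathbf 1[\Gamma^\top\Gamma\le10^{-4}],\qquad \Psi(w)=\frac{G\Delta^\top(w\otimes w)}{|G\Delta^\top(w\otimes w)|}.$$

The procedure uses a sufficiently small constant $\delta'=\delta'(\eta)$.

1. For each pair $i,j$ and each positive eigenvalue $t$ of $Y$, form the vectors $\pm\mathbf 1[Y\ge t]\Delta^\top(e_i\otimes e_j)$. Normalize the nonzero ones.
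2. Iterate $\Psi$ from each of these vectors that is a $\delta'$-atom. Keep one copy of each limit $c$.
3. For each such $c$, output the community $\{i:\langle c,u_i\rangle^2\ge1-\eta/6\}$.

### E. Remarks on Our Method

**Complexity:** There are at most $2n^3$ starting vectors. Each needs $O_\eta(\log(2+\max_iY_{ii}))$ iterations, since approximate limits suffice. Throughout, *efficiently* means with polynomially many real arithmetic operations and spectral decompositions.

**Several snapshots:** We round each $Y^t$ separately. We then keep the current cover until it is $10/\eta$ times farther from the fractional solution than the newly rounded one. Appendix C gives the details.

## IV. Theoretical Analysis

We begin with the guarantee for a single matrix.

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. For every positive semidefinite $Y$, the procedure of Section III-D efficiently returns a cover matrix $Z$ such that*

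$$\|Y-Z\|_F\le C_\eta\|Y\circ Y-Y\|_F,\qquad Z_{ii}\le(1+\eta)Y_{ii}\ \text{ for all }i.$$

The proof is given in Appendices A and B. The next theorem applies it to the temporal problem.

**Theorem 2.** *Let $\eta\in(0,1]$, and let $Y^1,\dots,Y^m$ be feasible for (3). One can efficiently find cover matrices $Z^t$ with $Z^t_{ii}\le(1+\eta)d$ such that*

$$\|A^t-Z^t\|_1\le O_\eta(d^3)\,\|A^t-Y^t\|_1\quad\text{for every }t,$$

$$\sum_t\|Z^{t+1}-Z^t\|_1\le(1+\eta)\sum_t\|Y^{t+1}-Y^t\|_1.$$

Rounding an optimum of (3) therefore approximates (2) within $O_\eta(d^3)$, with both budgets enlarged by $1+\eta$. The cubic loss is unavoidable, even if much more overlap is allowed.

**Theorem 3.** *For every $d=2^k+1$ with $k\ge1$, there are a single snapshot $A$ on $n=8(d-1)^4$ nodes and a matrix $Y\succeq0$ with diagonal $d$, such that every cover matrix $Z$ with $\operatorname{tr}Z\le(d-1)^2n/150$ satisfies*

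$$\|A-Z\|_1\ge2(d-1)^3\,\|A-Y\|_1>0.$$

Theorems 2 and 3 are proved in Appendices C and D.

**Remark on Theorem 1:** Let $A$ be any zero-one matrix, and put $e_{ij}=|A_{ij}-Y_{ij}|$. Then $|Y_{ij}(Y_{ij}-1)|\le e_{ij}(1+e_{ij})$. Since $A-Z$ has integer entries,

$$\|A-Z\|_1\le\|A-Z\|_F^2\le O_\eta(1)\sum_{i,j}\left(e_{ij}^2+e_{ij}^4\right). \tag{4}$$

The right side is convex in $Y$, so it can be minimized over $Y\succeq0$ with diagonal at most $d$. Suppose some cover has at most $d$ communities per node, gives distinct nodes at most one common community, and disagrees with $A$ on $k$ pairs of distinct nodes. Rounding the minimizer then has cost $O_\eta(k+d^4n)$. The factor multiplying $k$ is independent of $d$.

Inequality (4) also applies when a graph's adjacency matrix becomes positive semidefinite after its diagonal is set to numbers $\lambda_i\ge1$. The graph is then within $O_\eta(\sum_i\lambda_i^4)$ edits of a union of cliques, with node $i$ in at most $(1+\eta)\lambda_i$ of them.

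**Remark on Theorem 3:** Add $(d-1)n$ isolated nodes, each with $Y_{ii}=1$. The network now has $n'=dn=\Theta(d^5)$ nodes, and $\|Y\|_*\le2n'$. For large $d$, Theorem 3 applies to the restriction of every cover of trace at most $10n'$. So with unit weights and the global budget $10n'$ used in [1], the integrality gap is $\Omega(n'^{3/5})$. This is why (3) bounds each diagonal entry.

## V. Conclusion

Positive semidefinite matrices with nearly Boolean entries are close to cover matrices, with a constant that does not depend on the dimension. This gives the worst-case order of the loss in rounding (3), when its budgets may be exceeded by $1+\eta$. We have not estimated $C_\eta$. It remains open whether the cubic bound holds with the overlap budget met exactly, and what happens for the weighted costs of [1].

## Appendix

We call the factors of a tensor its *legs*. A map $V\to V\otimes V$ is identified with a 3-tensor whose last leg is the input. An operator on $V\otimes V$ is identified with a 4-tensor. A tensor is *symmetric* if it is invariant under all permutations of its legs.

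The *marginal* of a tensor $z$ on one leg is the partial trace of $zz^\top$ over the other legs. If $|z|,|z'|\le1$, their marginals differ by at most $2|z-z'|$ in trace norm.

### A. Existence of an Atom

We first treat a symmetric tensor in which all directions have equal weight.

**Lemma 1.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $T$ be a symmetric 3-tensor on a Euclidean space of dimension $r\ge1$. Write $\Delta_Tv=M_v=T(\cdot,\cdot,v)$, and $M_a=M_{e_a}$ for an orthonormal basis. Suppose that*

$$\|\Delta_T\|\le1,\qquad |T|^2\ge(1-\varepsilon)r,\qquad\sum_{a,b}\|[M_a,M_b]\|_F^2\le\varepsilon r.$$

*Let $0\preceq H_0\preceq I$ have trace at most $\varepsilon r$. Then some unit vector $c$ satisfies $|\Delta_Tc-c\otimes c|\le\delta$ and $\langle c,H_0c\rangle\le\delta$.*

*Proof.* Define $\Phi(X)=\sum_aM_aXM_a$. This map is positive and self-adjoint, and $\Phi(I)=\Delta_T^\top\Delta_T\preceq I$. It therefore contracts the operator, trace and Frobenius norms.

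Let $\Gamma_T=(\Delta_T\otimes I)\Delta_T-(I\otimes\Delta_T)\Delta_T$. By symmetry of $T$, the entries of $\Gamma_Tv$ are the coordinates of the vectors $[M_a,M_b]v$. Put

$$H=I-\Phi^2(I)+\Gamma_T^\top\Gamma_T+H_0.$$

Then $0\preceq H\preceq6I$ and $\operatorname{tr}H\le4\varepsilon r$.

Choose a small absolute constant $\alpha$, then $\mu$ small in terms of $\alpha$ and $\delta$, and finally $\varepsilon$ small in terms of $\mu$. Implied constants in this proof are absolute. Let $B=\mathbf 1[H>\mu^8]$, so that

$$H\preceq\mu^8I+6B,\qquad\operatorname{tr}B\le4\varepsilon r/\mu^8.$$

For $0\preceq X\preceq I$, define

$$\partial(X)=\operatorname{tr}X-\langle X,\Phi(X)\rangle\ \ge\ \operatorname{tr}(X-X^2).$$

Let $P$ maximize $\mu^2\operatorname{tr}X-\partial(X)-\mu\langle X,B\rangle$ over all such $X$, and set

$$\operatorname{cost}(X)=\partial(X)+\langle X,I-P\rangle+\langle X,B\rangle.$$

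Call a nonzero $X$ *$s$-good* if $\operatorname{cost}(X)\le s\operatorname{tr}X$. The cost is $5$-Lipschitz in trace norm, and $\|X-\mathbf 1[X\ge\frac12]\|_*\le2\partial(X)$. Hence, for small $s$,

$$X\text{ is }s\text{-good}\ \Longrightarrow\ \mathbf 1[X\ge\tfrac12]\text{ is }O(s)\text{-good}. \tag{5}$$

The objective defining $P$ is positive at $I$, so $P$ is $3\mu$-good. By (5), an $\alpha$-good projection exists. Let $Q$ be one of least rank $k$.

*Step 1: reducing $\partial$.* Let $v$ be a unit vector with $Bv=0$. The first-leg marginals of $(\Delta_T\otimes I)\Delta_Tv$ and $(I\otimes\Delta_T)\Delta_Tv$ are $\Phi^2(vv^\top)$ and $M_v\Phi(I)M_v$. They differ by at most $2|\Gamma_Tv|\le2\mu^4$ in trace norm. Also $\Phi(vv^\top)=M_v^2$, and

$$\operatorname{tr}\big(M_v(I-\Phi(I))M_v\big)=\langle v,(\Phi(I)-\Phi^2(I))v\rangle\le\mu^8.$$

By linearity, $X=\Phi\big((I-B)Q(I-B)\big)$ satisfies

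$$0\preceq X\preceq I,\qquad\operatorname{tr}X\le k,\qquad\|X-\Phi(X)\|_*\le3\mu^4k.$$

Since $\|(I-B)Q(I-B)-Q\|_*\le2\sqrt\alpha\,k$, we have $\langle X,Q\rangle\ge(1-3\sqrt\alpha)k$. Thus $\|X-Q\|_F^2\le6\sqrt\alpha\,k$.

Work in an eigenbasis of $X$, with eigenvalues $x_i$. The weights $w_{ij}=\sum_a(M_a)_{ij}^2$ are symmetric, with row sums at most one. We have

$$\langle X,X-\Phi(X)\rangle=\sum_ix_i^2\Big(1-\sum_jw_{ij}\Big)+\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2\le3\mu^4k.$$

The same identity, with $x_i$ replaced by the indicator of $x_i\ge t$, computes $\partial(\mathbf 1[X\ge t])$. Average it over $t\in[\frac13,\frac23]$. The first sum is $O(\mu^4k)$. In the second, a pair is separated with probability at most $3|x_i-x_j|$, and only if $\max(x_i,x_j)\ge\frac13$. Such pairs have total weight at most $6k$. By Cauchy–Schwarz, some $Q'=\mathbf 1[X\ge t]$ has

$$\partial(Q')=O(\mu^2k).$$

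Thresholding moves each $x_i$ by at most twice its distance from $\{0,1\}$. The Hoffman–Wielandt inequality therefore gives $\|Q'-Q\|_F\le3\|X-Q\|_F$. For small $\alpha$, it follows that $\operatorname{rank}Q'\le1.1k$ and $\langle Q',P\rangle\ge k/2$.

*Step 2: reducing the whole cost.* Put

$$P_1=Q'PQ',\qquad P_0=(I-Q')P(I-Q'),\qquad F=Q'P(I-Q').$$

Since $P^2\preceq P$, both $\|F\|_F^2$ and $\langle P_1,I-P\rangle$ are at most $\operatorname{tr}(P_1-P_1^2)\le\partial(P_1)$. With $W=P+P_0+P_1$, expansion gives

$$\partial(P)=\partial(P_0)+\partial(P_1)-2\langle P_0,\Phi(P_1)\rangle-2\langle F,\Phi(W)\rangle.$$

The first inner product is at most $\partial(Q')$. The second equals $\langle T,(F\otimes W\otimes I)T\rangle$. To bound it, note that applying $Q'$ and $I-Q'$ to two different legs of $T$ gives a tensor of squared norm $\langle I-Q',\Phi(Q')\rangle\le\partial(Q')$. Splitting the third leg according to $Q'$, and using $\|W\|\le2$, we get

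$$\begin{aligned}|\langle F,\Phi(W)\rangle|&\le2\,|(Q'\otimes I\otimes(I-Q'))T|\;|(F\otimes I\otimes I)T|\\&\quad+2\,|(F^\top\otimes I\otimes I)T|\;|((I-Q')\otimes I\otimes Q')T|\\&\le4\|F\|_F\sqrt{\partial(Q')}.\end{aligned}$$

The last step uses $\|\Delta_T\|\le1$. Also $|\langle F,B\rangle|\le\sqrt{1.1k}\,\|F\|_F$. Comparing the maximizer $P$ with $P_0$ now yields

$$\partial(P_1)+\mu\langle P_1,B\rangle\le O(\mu^2k)+O(\mu\sqrt k)\sqrt{\partial(P_1)}.$$

So the left side is $O(\mu^2k)$. Since $\operatorname{tr}P_1\ge k/2$, the matrix $P_1$ is $O(\mu)$-good. By (5), there is an $O(\mu)$-good projection $\Pi$ of rank $\ell\le1.1k$.

*Step 3: splitting.* Suppose $\ell\ge2$. On the range of $\Pi$, let $N_a=\Pi M_a\Pi$ and $X_g=\sum_ag_aN_a$, where the $g_a$ are independent standard Gaussians. Then

$$\mathbb E\operatorname{tr}X_g^2=\ell-\partial(\Pi),\qquad\mathbb E(\operatorname{tr}X_g)^2=|\Delta_T^\top\Pi|^2\le\ell,\qquad\mathbb E\operatorname{tr}X_g^4\le3\ell.$$

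The last bound follows from Wick's formula, $\operatorname{tr}(N_aN_bN_aN_b)\le\operatorname{tr}(N_a^2N_b^2)$, and $\sum_aN_a^2\preceq\Pi$.

Subtract a median eigenvalue from $X_g$ to obtain $S$. At least half the eigenvalues are as large in absolute value as the median, so $\mathbb E\operatorname{tr}S^4=O(\ell)$. Also $\mathbb E\operatorname{tr}S^2\ge\ell-\partial(\Pi)-1\ge\ell/3$. Hölder's inequality gives $\mathbb E\|S\|_*=\Omega(\ell)$.

Let $\Pi_t=\mathbf 1[S>t]$ for $t>0$, and $\Pi_t=\mathbf 1[S<t]$ for $t<0$. These projections have rank at most $\ell/2$, and $\int\operatorname{tr}\Pi_t\,dt=\|S\|_*$. We have

$$\operatorname{cost}(\Pi_t)=\langle\Pi_t,K\rangle+\langle\Pi_t,\Phi(\Pi-\Pi_t)\rangle,\qquad K=\Pi\big(2I-\Phi(\Pi)-P+B\big)\Pi.$$

Here $0\preceq K\preceq3I$ and $\operatorname{tr}K=O(\mu\ell)$. In an eigenbasis of $S$, the second term integrates to $\frac12\sum_{a,i,j}(N_a)_{ij}^2|s_i-s_j|$. By Cauchy–Schwarz,

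$$\int\operatorname{cost}(\Pi_t)\,dt\le\|S\|_F\|K\|_F+\sqrt\ell\,\Big(\sum_a\|[N_a,X_g]\|_F^2\Big)^{1/2}.$$

Now $N_aN_b=\Pi M_aM_b\Pi-\Pi M_a(I-\Pi)M_b\Pi$, so

$$\mathbb E\sum_a\|[N_a,X_g]\|_F^2=\sum_{a,b}\|[N_a,N_b]\|_F^2\le3\langle\Pi,H\rangle+6\partial(\Pi)=O(\mu\ell).$$

The expected integral of the cost is therefore $O(\sqrt\mu\,\ell)$. Some $\Pi_t$ is thus $O(\sqrt\mu)$-good, and hence $\alpha$-good. Its rank is at most $0.55k$, contradicting the choice of $Q$.

So $\Pi=cc^\top$ for a unit vector $c$. Then $|M_cc|^2=1-\partial(\Pi)$ and $\|(I-\Pi)M_c\|_F^2\le\partial(\Pi)$. Since $M_c$ is symmetric, $M_c=\pm cc^\top+O(\sqrt\mu)$. Change the sign of $c$ if necessary. Finally, $\langle c,H_0c\rangle\le\langle\Pi,H\rangle=O(\mu)$. ∎

The next lemma allows an arbitrary spectrum. It uses two known inequalities.

- For $X,X'\succeq0$, we have $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_*$ [17].
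- Let $\rho_{12}$ and $\sigma_{23}$ be positive definite operators on the indicated legs. Let $\rho_1$ and $\sigma_3$ be their partial traces over leg 2. Then [15, Lemma 1], after inversion, states that

$$\rho_{12}\otimes\sigma_3^{-1}\preceq\rho_1\otimes\sigma_{23}^{-1}. \tag{6}$$

**Lemma 2.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $\Delta$ be an isometry from a Euclidean space $V$ into the symmetric tensors in $V\otimes V$. Let $Y\succeq0$ be nonzero, and let $0\preceq E\preceq2I$. Suppose that $\Delta Y$ and $\Delta Y\Delta^\top$ are each within $\varepsilon\|Y\|_F$ of a symmetric tensor, and that $\|EY\|_F\le\varepsilon\|Y\|_F$. Then there is a $\delta$-atom $c$ with $|Ec|\le\delta$.*

*Proof.* Normalize $\|Y\|_F=1$. Here $o(1)$ tends to zero with $\varepsilon$, uniformly in all other data.

*Step 1: a small change of $Y$.* Let $\Lambda(\rho)=\operatorname{tr}_2(\Delta\rho\Delta^\top)$, a positive trace-preserving map. The marginals of $\Delta Y$ on legs 1 and 3 are $\Lambda(Y^2)$ and $Y^2$. They differ by at most $\nu^2$ in trace norm, for some positive $\nu=o(1)$. Choose a positive definite $\rho$ of trace one with $\|\rho-Y^2\|_*\le\nu^2$, and set

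$$\omega=\nu\sum_{j\ge0}(1-\nu)^j\Lambda^j(\rho).$$

Then $\omega\succ0$ and $\Lambda(\omega)\preceq\omega/(1-\nu)$. Since $\|\Lambda^j(\rho)-Y^2\|_*\le(j+1)\nu^2$, we have $\|\omega-Y^2\|_*\le\nu$. Hence $X=\omega^{1/2}$ is within $o(1)$ of $Y$ in Frobenius norm.

The unit tensors $T_3=\Delta X$ and $T_4=\Delta X\Delta^\top$ are therefore within $o(1)$ of symmetric tensors, and $\|EX\|_F=o(1)$.

*Step 2: the legs have nearly equal eigenvalues.* Use an eigenbasis of $X$, with eigenvalues $x_i>0$. Draw $(i,j,k)$ with probability $(T_3)_{ijk}^2$. We claim that $x_i/x_k\to1$ in probability.

Let $\hat\omega=\Delta\omega\Delta^\top+s(I-\Delta\Delta^\top)$. Take $s>0$ so small that both partial traces of $\hat\omega$ are at most $(1+2\nu)\omega$. This operator is positive definite and invariant under exchanging its two legs. By (6),

$$\hat\omega_{12}\otimes\omega_3^{-1}\preceq(1+2\nu)^2\,\omega_1\otimes\hat\omega_{23}^{-1}.$$

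Let $f(x)=x/(1+x)$ and $F_3=f(\hat\omega_{12}\otimes\omega_3^{-1})$. Define $F_1,F_2$ by permuting the first three legs. The function $f$ is operator monotone, $f(ax)\le af(x)$ for $a\ge1$, and $f(1/x)=1-f(x)$. Therefore

$$F_a+F_b\preceq(1+o(1))I\qquad(a\ne b).$$

Since $\hat\omega\Delta=\Delta\omega$, the spectral distribution of $F_3$ in the vector $T_4$ is the law of $x_k^2/(x_k^2+x_i^2)$. Its mean is $\frac12+o(1)$, because $T_3$ is nearly symmetric. The same holds for $F_1$ and $F_2$, because $T_4$ is nearly symmetric.

The bounded positive operators $(1+o(1))I-F_a-F_b$ thus have mean $o(1)$ in $T_4$. Hence $(F_a+F_b)T_4=T_4+o(1)$ for all three pairs. Solving gives $F_3T_4=\frac12T_4+o(1)$, which proves the claim.

*Step 3: choosing a level.* Let $P_t=\mathbf 1[X\ge t]$. The functions $\chi_i(t)=\mathbf 1_{\{t\le x_i\}}/x_i$ are unit vectors in $L^2((0,\infty),2t\,dt)$, with

$$\langle\chi_i,\chi_k\rangle=\min(x_i,x_k)/\max(x_i,x_k).$$

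Let $J_a$ be the isometry that multiplies each entry of a tensor by $\chi_i$, where $i$ is its index on leg $a$. By Step 2, the tensors $J_1T_3$, $J_2T_3$ and $J_3T_3$ agree up to $o(1)$. The last is the function $t\mapsto\Delta P_t$, which is therefore nearly symmetric.

Applying $\Delta$ to its third leg shows that $t\mapsto\Delta P_t\Delta^\top$ is within $o(1)$ of $J_1T_4$. Both this function and $T_4$ are invariant under exchanging legs within either pair, and under exchanging the pairs. So the function is within $o(1)$ of every $J_aT_4$, and it too is nearly symmetric.

We also have $\int\operatorname{tr}P_t\,2t\,dt=1$ and $\int\|EP_t\|_F^2\,2t\,dt=o(1)$. Hence some $P=P_t$, of rank $r\ge1$, has $\|EP\|_F=o(\sqrt r)$, with $\Delta P$ and $\Delta P\Delta^\top$ both within $o(\sqrt r)$ of symmetric tensors.

*Step 4: applying Lemma 1.* Let $T_0$ be the symmetrization of $\Delta P$. Write $|T_0-\Delta P|\le\tau^2\sqrt r$ with $0<\tau=o(1)$. Within the range of $P$, let $W$ be spanned by the right singular vectors of $\Delta_{T_0}P$ with singular value at most $1+\tau$. Let $P_W$ be the projection onto $W$.

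Every other singular vector $v$ in that range has $|(\Delta_{T_0}-\Delta)v|\ge\frac\tau2|\Delta_{T_0}v|$. It follows that $\dim W=(1-o(1))r$ and $\|\Delta_{T_0}(I-P_W)\|_F=o(\sqrt r)$. So the symmetric tensor

$$T=P_W^{\otimes3}T_0/(1+\tau)$$

satisfies $\|\Delta_T\|\le1$ and $|T-\Delta P|=o(\sqrt r)$.

Consequently $\Delta_T\Delta_T^\top$ is within $o(\sqrt r)$ of a symmetric tensor. Its entries are those of the products $M_aM_b$, so $\sum_{a,b}\|[M_a,M_b]\|_F^2=o(r)$. Apply Lemma 1 on $W$, with a sufficiently small accuracy parameter and

$$H_0=\tfrac18P_W\big[(\Delta_T-\Delta)^\top(\Delta_T-\Delta)+E^2\big]P_W.$$

The resulting vector has both required properties. ∎

### B. Proof of Theorem 1

We use the notation of Section III-D. For a unit vector $c$, define $L_cv=(\Delta v)c$, viewing $\Delta v$ as a symmetric matrix. Then $\|L_c\|\le1$ and $L_c^\top z=\Delta^\top(z\otimes c)$.

**Lemma 3.** *There are absolute constants $s_0,r_0>0$ such that every $s$-atom $w$ with $s\le s_0$ has the following properties.*

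1. *$\|L_wG-ww^\top\|\le0.04+O(s)$.*
2. *The map $\Psi$ has exactly one fixed point within distance $r_0$ of $w$. This point is within $O(s)$ of $w$. Starting from $w$, each iteration at least halves the distance to it.*

*Proof.* We have $|\Gamma w|\le4s$, so $Gw=w+O(s)$. Both $L_ww$ and $L_w^\top w$ also equal $w+O(s)$. Thus, in operator norm,

$$L_w=ww^\top+L_\perp+O(s),\qquad L_\perp=(I-ww^\top)L_w(I-ww^\top).$$

A symmetric matrix $X$ satisfies $\|X\|_F^2\ge2|(I-ww^\top)Xw|^2$. Hence $\|L_\perp\|\le1/\sqrt2$.

Contracting the last two legs of $\Gamma v$ with $w$ gives $L_w^2v-L_wv+O(s)|v|$. Therefore $\|(I-L_\perp)L_\perp G\|\le0.01+O(s)$. Since $\|(I-L_\perp)^{-1}\|\le4$, part 1 follows.

Let $F(z)=G\Delta^\top(z\otimes z)$. For unit vectors $z,z'$ within $r_0$ of $w$,

$$F(z)-F(z')=2GL_w^\top(z-z')+O(r_0)|z-z'|,\qquad|\langle w,z-z'\rangle|\le r_0|z-z'|.$$

So $F$ is $(0.08+O(s+r_0))$-Lipschitz on this spherical cap. Also $|F|=1-O(s+r_0)$ there. For small $r_0$ and $s_0$, the map $\Psi$ is $\frac12$-Lipschitz on the cap. Finally $|\Psi(w)-w|=O(s)$, so $\Psi$ maps the cap into itself if $s_0$ is small enough. The contraction principle gives part 2. ∎

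Let $R=\|Y\circ Y-Y\|_F$. Fix $\delta$ small in terms of $\eta$. Let $\mathcal C$ be the set of all fixed points of $\Psi$ that are $\delta$-atoms. Choose $\delta'$ to be a small multiple of $\delta$, so that iteration from any $\delta'$-atom converges to a member of $\mathcal C$.

Below, constants in $O(\delta)$, $O(\gamma)$ and $O(\varepsilon_c)$ are absolute. Those in $O(R)$ and $O(R^2)$ may depend on $\eta$. Errors in tensors are measured in Euclidean norm, and sums over $c$ range over $\mathcal C$.

**Step 1: the atoms satisfy a Bessel inequality.** Since $\Delta$ is an isometry, $\langle c,c'\rangle=\langle c,c'\rangle^2+O(\delta)$ for $c,c'\in\mathcal C$. Distinct members are more than $r_0$ apart by Lemma 3. Hence $\mathcal C$ is finite, and $|\langle c,c'\rangle|=O(\delta)$ for $c\ne c'$.

Write $G\Delta^\top(c\otimes c)=\beta_cc$, where $\beta_c=1-O(\delta)$. Let $\mathbf B=\operatorname{diag}(\beta_c)$, and let $K_k$ be the Gram matrix of the tensors $c^{\otimes k}$. Since $G\Delta^\top$ is a contraction, $\mathbf BK_1\mathbf B\preceq K_2$. The Schur product theorem then gives $\mathbf BK_k\mathbf B\preceq K_{k+1}$, so

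$$\|K_k\|\le(1+O(\delta))\|K_{k+1}\|.$$

Entrywise, $0\le K_4\le I+O(\delta^2)K_2$. Therefore

$$\|K_2\|\le(1+O(\delta))\big(1+O(\delta^2)\|K_2\|\big).$$

It follows that $\|K_1\|,\|K_2\|\le1+O(\delta)\le2$. In particular, for arbitrary tensors $z_c$,

$$\Big|\sum_cc\otimes z_c\Big|^2\le2\sum_c|z_c|^2. \tag{7}$$

The same holds with $c\otimes c$ or $\Delta c$ in place of $c$. Dually, the contractions of a tensor $z$ with the members of any one of these families have total squared norm at most $2|z|^2$.

**Step 2: each atom has a summable error.** Let $\mathsf M_k=\sum_iu_i^{\otimes k}$. These tensors are symmetric, and

$$\mathsf M_2=Y,\qquad\mathsf M_3=\Delta(Y\circ Y)^{1/2}Y^{1/2},\qquad\mathsf M_4=\Delta(Y\circ Y)\Delta^\top.$$

Clearly $|\mathsf M_4-\Delta Y\Delta^\top|=R$. Also $|\mathsf M_3-\Delta Y|\le R$. To see this, expand in eigenbases of $Y\circ Y$ and $Y$, and use $|\sqrt a-\sqrt b|\sqrt b\le|a-b|$.

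Applying $\Delta$ to the last leg of $\mathsf M_3$ therefore gives $\mathsf M_4+O(R)$. By symmetry, this holds for every leg. Hence $\Gamma Y=O(R)$, and so $(I-G)Y=O(R)$. With $\Delta'=\Delta G$, each of

$$(I-G)Y,\qquad\mathsf M_3-\Delta'Y,\qquad\mathsf M_4-\Delta'Y\Delta'^\top$$

is $O(R)$. Let $\varepsilon_c^2$ be the sum of the squared norms of all their one-leg contractions with $c$. By Step 1,

$$\sum_c\varepsilon_c^2=O(R^2).$$

Put $\theta_c=\langle c,Yc\rangle$, and let $\mathsf M_k(c)$ denote contraction of one leg with $c$. We claim that

$$\mathsf M_k(c)=\theta_cc^{\otimes(k-1)}+O(\varepsilon_c)\quad(k=2,3,4),\qquad\theta_c|\Delta c-c\otimes c|=O(\varepsilon_c). \tag{8}$$

Fix $c$, and write $\approx$ for equality up to $O(\varepsilon_c)$. Let $S=\mathsf M_3(c)$, $L=L_cG$ and $\beta=\beta_c$. Then $L^\top c=\beta c$. Contracting different legs of $\mathsf M_3$ gives

$$S\approx\Delta'Yc\approx\Delta Yc,\qquad S\approx LY,\qquad S\approx YL^\top.$$

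Contracting two legs of $\mathsf M_4$ in two ways gives

$$\beta S\approx\mathsf M_4(\cdot,\cdot,c,c)=\mathsf M_4(\cdot,c,\cdot,c)\approx LYL^\top\approx LS.$$

The matrix $\beta I-L$ is singular. By Lemma 3, all its other singular values are at least $0.8$. Since $(\beta I-L)c=O(\delta)$, its kernel has a unit vector $q=c+O(\delta)$. We obtain $S\approx qq^\top S$. Symmetry of $S$ then gives $S\approx\sigma qq^\top$ for some real $\sigma$.

Now $\beta Yc=YL^\top c\approx Sc$, so $Yc\approx\sigma\kappa q$, where $\kappa=\langle q,c\rangle/\beta>0$. Applying $\Delta$ yields

$$\sigma\kappa\,\Delta q\approx\sigma\,q\otimes q.$$

Taking norms shows that $\sigma\kappa\approx\sigma$. Hence $|\sigma|\,|\Delta q-q\otimes q|=O(\varepsilon_c)$.

Apply Lemma 3 to $q$, with $s=|\Delta q-q\otimes q|=O(\delta)$. Its nearby fixed point is $c$, so $|\sigma|\,|q-c|=O(\varepsilon_c)$. Thus $Yc\approx\sigma c$ and $\sigma\approx\theta_c$. This proves (8) apart from the case $k=4$. For that case, use $Gc=c$ to get

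$$\mathsf M_4(c)\approx LY\Delta'^\top\approx S\Delta'^\top\approx\theta_c\,c\otimes\Delta c\approx\theta_cc^{\otimes3}.$$

We also need a bound on interactions between atoms. Write $\mathsf M_3(c)=\theta_ccc^\top+X_c$. Symmetry of $\mathsf M_3$ gives

$$\langle c,c'\rangle(\theta_cc-\theta_{c'}c')=X_{c'}c-X_cc'.$$

For $c\ne c'$, the vector $\theta_cc-\theta_{c'}c'$ has norm at least $\theta_c/2$. Squaring and summing with Step 1 gives

$$\sum_{c\ne c'}\theta_c^2\langle c,c'\rangle^2=O(R^2). \tag{9}$$

**Step 3: the atoms account for all but $O(R)$.** Define

$$E=\sum_ccc^\top,\qquad\mathsf N_k=\sum_c\theta_cc^{\otimes k},\qquad Y'=(I-E)Y(I-E)\succeq0.$$

By (7) and (8), $YE=\mathsf N_2+O(R)$. By (7) and (9), $\mathsf N_2E=\mathsf N_2+O(R)$. Since $\|E\|\le2$, it follows that

$$Y'=Y-\mathsf N_2+O(R),\qquad EY'=O(R).$$

Equations (7) and (8) also give $\Delta\mathsf N_2=\mathsf N_3+O(R)$ and $\Delta\mathsf N_2\Delta^\top=\mathsf N_4+O(R)$. Therefore

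$$\Delta Y'=\mathsf M_3-\mathsf N_3+O(R),\qquad\Delta Y'\Delta^\top=\mathsf M_4-\mathsf N_4+O(R).$$

Both are within $O(R)$ of symmetric tensors.

Suppose $\|Y'\|_F$ exceeds a sufficiently large multiple of $R$. Lemma 2, applied to $Y'$, gives a $\delta'$-atom $w$ with $|Ew|\le\delta'$. By Lemma 3, some $c\in\mathcal C$ is within $O(\delta')$ of $w$. Then $\langle w,Ew\rangle\ge\langle w,c\rangle^2\ge\frac12$, a contradiction. Hence $Y'=O(R)$, and

$$\mathsf M_k=\mathsf N_k+O(R)\qquad(k=2,3,4). \tag{10}$$

**Step 4: a non-negative factorization.** Define $b_c\in\mathbb R^n$ by $b_c(i)=\langle c,u_i\rangle^2$. We claim that

$$\Big\|Y-\sum_cb_cb_c^\top\Big\|_F=O(R),\qquad\sum_{c\ne c'}\langle b_c,b_{c'}\rangle^2=O(R^2). \tag{11}$$

Let $K=I-\sum_c(c\otimes c)(c\otimes c)^\top$. Then $Y\circ Y-\sum_cb_cb_c^\top=U_2^\top KU_2$. Since $\mathsf M_4=U_2U_2^\top$,

$$\|U_2^\top KU_2\|_F^2=\operatorname{tr}\big((K\mathsf M_4)^2\big)\le\|K\mathsf M_4\|_F^2.$$

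By (7), (8) and (10), $K\mathsf M_4=\mathsf M_4-\mathsf N_4+O(R)=O(R)$. This proves the first bound.

For the second, (8) gives

$$\langle b_c,b_{c'}\rangle=\mathsf M_4(c,c,c',c')=\theta_c\langle c,c'\rangle^2+\langle z_c,c'\otimes c'\rangle,$$

where $|z_c|=O(\varepsilon_c)$. Square and sum, using (9) and Step 1.

**Step 5: a cover.** Let $\tau=\eta/8$. For each $c$, choose any set $C_c$ with

$$\{i:b_c(i)\ge1-\tau\}\subseteq C_c\subseteq\{i:b_c(i)\ge1-2\tau\}. \tag{12}$$

By Step 1, $\sum_cb_c(i)\le(1+O(\delta))Y_{ii}$. So node $i$ belongs to at most $(1+\eta)Y_{ii}$ of these sets, for small $\delta$. Also $\mathbf 1_{C_c}\le2b_c$.

Let $h(p)$ be the distance from $p$ to $\{0,1\}$. Consider non-negative numbers $p_c$ with sum $p$, and put $s=p-\max_cp_c$. Then $s^2\le ps\le\sum_{c\ne c'}p_cp_{c'}$, and so

$$\sum_ch(p_c)^2\le(h(p)+s)^2+s^2\le2h(p)^2+3\sum_{c\ne c'}p_cp_{c'}.$$

Apply this with $p_c=b_c(i)b_c(j)$, and sum over $i,j$. Since $h$ is $1$-Lipschitz and $h(y)\le2|y(y-1)|$, (11) gives

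$$\sum_cD_c=O(R^2),\qquad\text{where }D_c=\sum_{i,j}h\big(b_c(i)b_c(j)\big)^2.$$

Put $W_c=b_cb_c^\top-\mathbf 1_{C_c}\mathbf 1_{C_c}^\top$. Its entries satisfy $|(W_c)_{ij}|\le4b_c(i)b_c(j)$. We show that $\|W_c\|_F^2=O_\eta(D_c)$.

Call a node *low* if $b_c(i)<1-\tau/2$, *high* if $b_c(i)>1+\tau/2$, and *central* otherwise. Write $p=b_c(i)b_c(j)$.

- If both nodes are low, or both are high, then $p\le O_\eta(h(p))$. So the sum of $p^2$ over such pairs is $O_\eta(D_c)$.
- The sum of $p^2$ over low–high pairs is at most the preceding sum, by the arithmetic–geometric mean inequality.
- Suppose $i$ is central, so that $i\in C_c$. If $j\in C_c$, then $p\ge\frac12$ and $|(W_c)_{ij}|=h(p)$. If $j\notin C_c$, then $p\le1-\tau/2$ and $|(W_c)_{ij}|=p\le2h(p)/\tau$.

This proves the bound on $W_c$. Consequently

$$\Big\|\sum_cW_c\Big\|_F^2\le\sum_c\|W_c\|_F^2+16\sum_{c\ne c'}\langle b_c,b_{c'}\rangle^2=O(R^2).$$

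Together with (11), this shows that the cover $(C_c)_{c\in\mathcal C}$ satisfies both inequalities of Theorem 1.

**Step 6: the procedure finds enough atoms.** Every limit found by the procedure belongs to $\mathcal C$. Computing it to accuracy $\eta/(100(1+\max_iY_{ii}))$ gives a set satisfying (12). Copies of the same limit are recognized by an inner product above $\frac12$.

It remains to prove

$$\sum_{c\text{ missed}}|C_c|^2=O(R^2). \tag{13}$$

Indeed, $|C_c\cap C_{c'}|\le4\langle b_c,b_{c'}\rangle$. So (11) and (13) show that omitting the missed communities changes the cover matrix by $O(R)$.

Let $t$ range over the integer powers of two. Put $P_t=\mathbf 1[Y\ge t]$ and $a_c=Y^{1/2}c$. Then $a_c(i)^2=b_c(i)$ and $|a_c|^2=\theta_c$. Define

$$\mathcal E_t=\Delta P_t-\sum_{c:\,\theta_c\ge t/2}\theta_c^{-1}\,a_c\otimes a_c\otimes P_tc.$$

We claim that $\sum_tt^2|\mathcal E_t|^2=O(R^2)$. There are three contributions, and we use $\sum_tt^2P_t\preceq2Y^2$.

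- Replace $\Delta$ by $\Delta_0=\sum_cc^{\otimes3}$. This costs $O(R^2)$, since $(\Delta-\Delta_0)Y=O(R)$ by (7), (8) and (10).
- Remove the terms with $t>2\theta_c$. We have $\sum_{t>2\theta_c}t^2|P_tc|^2=O(|Yc-\theta_cc|^2)$. By (7) and (8), the total cost is $O(R^2)$.
- Replace $c$ by the unit vector $a_c/\sqrt{\theta_c}$ in the first two legs. These vectors differ by at most $|Yc-\theta_cc|/\theta_c=O(\varepsilon_c/\theta_c)$. Apply (7) on the third leg, and use $\sum_{t\le2\theta_c}t^2=O(\theta_c^2)$. The cost is again $O(R^2)$.

Let $\gamma$ be a sufficiently small multiple of $\delta'$. Since $|C_c|\le2\theta_c$, the atoms with $\varepsilon_c\ge\gamma\theta_c$ contribute $O(R^2)$ to (13).

For any other $c$, choose $t$ with $2t\le\theta_c<4t$. By (8), $c$ is an $O(\gamma)$-atom and $P_tc=c+O(\gamma)$. Suppose some $i,j\in C_c$ satisfy

$$\sum_{c'\ne c}b_{c'}(i)b_{c'}(j)\le\gamma^2,\qquad t\,|\mathcal E_t(i,j,\cdot)|\le\gamma. \tag{14}$$

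Then, by (7),

$$t\,P_t\Delta^\top(e_i\otimes e_j)=\frac{t\,a_c(i)a_c(j)}{\theta_c}P_tc+O(\gamma).$$

The coefficient has absolute value at least $\frac18$. So one of the normalized starting vectors is within $O(\gamma)$ of $c$. It is a $\delta'$-atom, and its limit is $c$.

Thus, if such a $c$ is missed, all $|C_c|^2$ pairs violate (14). By (11) and Markov's inequality, $O(R^2)$ triples $(c,i,j)$ violate the first condition. When the first condition holds, the pair $(i,j)$ lies in no other community, so it determines $c$ and $t$. Hence at most $\gamma^{-2}\sum_tt^2|\mathcal E_t|^2=O(R^2)$ triples violate only the second. This proves (13) and completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

Let $\hat Z^t$ be the cover matrix given by Theorem 1 for $Y^t$. Positive semidefiniteness gives $|Y^t_{ij}|\le d$, so $e_{ij}\le2d$ in (4). Therefore

$$r_t:=\|\hat Z^t-Y^t\|_1\le O_\eta(d^3)\,\|A^t-Y^t\|_1.$$

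Put $M=10/\eta$. Choose $t_0$ minimizing $r_t$, and set $Z^{t_0}=\hat Z^{t_0}$. For $t>t_0$, let $p_t=\|Z^{t-1}-Y^t\|_1$. Keep $Z^t=Z^{t-1}$ if $p_t\le Mr_t$, and otherwise switch to $Z^t=\hat Z^t$. Proceed backwards from $t_0$ in the same way.

Then $\varphi_t=\|Z^t-Y^t\|_1\le Mr_t$ at every time. This gives the snapshot bound, and the overlap bound is inherited from the $\hat Z^t$.

Let $V$ be the total variation of $Y$ after $t_0$. At a switch, $p_t>M\varphi_t$, so

$$\|Z^t-Z^{t-1}\|_1\le p_t+\varphi_t\le\frac{M+1}{M-1}(p_t-\varphi_t).$$

Without a switch, the first and last expressions both vanish. Since $p_t\le\varphi_{t-1}+\|Y^t-Y^{t-1}\|_1$, we have $\sum_{t>t_0}(p_t-\varphi_t)\le r_{t_0}+V$.

If a first switch occurs at time $t$, then $Mr_{t_0}\le Mr_t<p_t\le r_{t_0}+V$. Thus $r_{t_0}\le V/(M-1)$. In either case, the variation of $Z$ after $t_0$ is at most

$$\frac{M(M+1)}{(M-1)^2}\,V\le(1+\eta)V.$$

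Adding the corresponding bound before $t_0$ completes the proof. ∎

### D. Proof of Theorem 3

Let $q=4(d-1)^2$, which is a power of four. There are $q/2+1$ orthonormal bases of $\mathbb R^q$ such that vectors from different bases have inner product $\pm q^{-1/2}$ [18]. Take $q/2$ of these bases, with vectors $v_1,\dots,v_n$, where $n=q^2/2$.

Let $B_{ij}$ be one if $v_i$ and $v_j$ belong to the same basis, and zero otherwise. Define

$$Y_{ij}=\tfrac12\big(\sqrt q\,\langle v_i,v_j\rangle+1+B_{ij}\big).$$

This matrix is positive semidefinite, has diagonal $d$, and has off-diagonal entries in $\{0,1\}$. Let $A=Y-(d-1)I$, so that $\|A-Y\|_1=(d-1)n$.

The matrices $v_iv_i^\top-I/q$ from different bases are orthogonal. Within one basis, their Gram matrix is a projection. For every unit vector $w$, it follows that $\sum_i(\langle v_i,w\rangle^2-1/q)^2\le1$. Therefore

$$\sum_i\langle v_i,w\rangle^4\le1+n/q^2\le2.$$

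Hölder's inequality gives $|\sum_{i\in C}v_i|^2\le\sqrt2\,|C|^{3/2}$ for every set $C$.

Let $S$ be the sign matrix $S_{ij}=2A_{ij}-1$. Then $S=\sqrt q\,(\langle v_i,v_j\rangle)_{ij}+B-\sqrt q\,I$. Since $\mathbf 1_C^\top B\mathbf 1_C\le|C|\min(q,|C|)$, we get

$$\mathbf 1_C^\top S\mathbf 1_C\le3\sqrt q\,|C|^{3/2}.$$

Also $\mathbf 1^\top S\mathbf 1\ge nq-n\sqrt q\ge0$, so $\langle S,A\rangle=\sum_{i,j}A_{ij}\ge n^2/2$.

Suppose that a cover has $\sum_C|C|=\operatorname{tr}Z\le qn/600$ and $\|A-Z\|_1<n^2/4$. Then $\sum_C|C|^2=\sum_{i,j}Z_{ij}\le2n^2$. By Cauchy–Schwarz,

$$\langle S,Z\rangle\le3\sqrt q\,\Big(\frac{qn}{600}\cdot2n^2\Big)^{1/2}=\frac{3n^2}{\sqrt{150}}<\frac{n^2}4.$$

Hence $\|A-Z\|_1\ge\langle S,A-Z\rangle>n^2/4$, a contradiction. Finally, $qn/600=(d-1)^2n/150$ and $n^2/4=2(d-1)^3\,\|A-Y\|_1$. This completes the proof. ∎
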